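# The Price of One Continuing Markov Chain in Langevin Thompson Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling with Stochastic Approximation (TS-SA) summarizes each arm by one Markov chain and advances it by one likelihood gradient per reward. We determine how far the instance-dependent regret of this design can be improved. The benchmark is the Lai–Robbins constant on strongly log-concave location families with condition number $\kappa$. With likelihood-gradient updates, the best worst-case ratio to this constant is $\Theta(\kappa)$, over all convergent step-size and noise schedules. We then allow any order-preserving update of a real state. A chain that rotates among $\mathcal O(\log\kappa)$ tests reduces the ratio to $\mathcal O(\log\kappa)$. Our main result shows that this is nearly optimal: on an explicit family, every calibrated monotone index policy built on such a chain has ratio $\Omega(\log\kappa/(\log\log\kappa)^2)$, even with unlimited precision. We also show that the assumptions of TS-SA force its parameter to be one-dimensional, so its chain is always of this kind.

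## 1 Introduction

In a multi-armed bandit (MAB), a good policy must pull a suboptimal arm about $\log T/\mathrm{KL}$ times, where $\mathrm{KL}$ is the divergence from that arm to an optimal one (Lai and Robbins, 1985). Sample means already give logarithmic regret for sub-Gaussian rewards. A main reason to use a likelihood model is to approach the smaller Lai–Robbins constant.

Wang et al. (2025) proposed an economical way to use the likelihood. Their algorithm, TS-SA, keeps one continuing Markov chain per arm, updates it with the newest reward, and discards that reward. They prove logarithmic instance-dependent regret and $\widetilde{\mathcal O}(\sqrt{KT})$ worst-case regret. Their leading constant, however, can exceed the Lai–Robbins constant by a factor of order $\kappa^3$. The loss could come from (1) the analysis and tuning, (2) the likelihood-gradient update, or (3) the use of a single chain.

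We separate these three sources.

| Policies | Worst-case ratio to the Lai–Robbins constant |
|---|---|
| TS-SA, as analyzed by Wang et al. (2025) | $\mathcal O(\kappa^3)$ |
| Best likelihood-gradient chain | $\Theta(\kappa)$ |
| Best order-preserving chain | $\Omega\big(\log\kappa/(\log\log\kappa)^2\big)$ and $\mathcal O(\log\kappa)$ |
| $\mathcal O(\log\kappa)$ running sums per arm | at most $18$ |

**The contributions** of this paper are the following.

- **Lower bounds:** On one explicit family, gradient chains lose a factor $\Omega(\kappa)$ and all order-preserving chains lose a factor $(\log\kappa)^{1-o(1)}$. The second bound rests on a new inequality, which limits how much evidence a monotone recursion can retain about events of different rarity.
- **Matching constructions:** A retuned TS-SA attains the first bound up to a constant. A new chain attains the second up to a factor of order $(\log\log\kappa)^2$.
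- **Scope of the model:** TS-SA is stated for parameters in $\mathbb R^d$. We prove that no reward family satisfies its assumptions when $d\ge2$.

## 2 Related Work

**Randomized Exploration.** Thompson Sampling attains the Lai–Robbins constant in one-parameter exponential families (Korda et al., 2013). For general log-concave models, the bounds of Mazumdar et al. (2020), Zheng et al. (2024) and Wang et al. (2025) depend polynomially on the condition number. Xu et al. (2022) observed that the Gaussian linear model violates the strong concavity assumption when $d>1$. Proposition 4.1 rules out every model under the full assumptions of TS-SA. Our upper bounds use the regret decomposition of Agrawal and Goyal (2017).

**Stochastic Approximation.** Recursive estimators can have efficient asymptotic variance (Fabian, 1978). Regret constants depend instead on large deviations, where efficiency is much more restrictive (Kester and Kallenberg, 1986). We quantify the large-deviation loss caused by the recursion itself.

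**Limited Memory.** Liau et al. (2018) study bandits in constant space. Gore and Kalyanakrishnan (2026) rule out polylogarithmic regret for local indices that are refreshed only after a pull, a class that does not include TS-SA. Finite-memory testing by scheduled blocks goes back to Cover (1969), and order-preserving recursions are the monotone branching programs of Meka and Zuckerman (2013).

The closest lower-bound technique we know is that of Wu et al. (2026). They bound the error exponent of an ordered finite-state test by finding a cheap input that it accepts. We also construct cheap accepted inputs, but our chains have infinitely many states. Our obstruction is that one order must serve many alternatives.

## 3 Preliminaries

**Multi-armed Bandit.** For $\kappa\ge1$, let $\mathcal V_\kappa$ contain all $V\in C^2(\mathbb R)$ such that $1\le V''\le\kappa$ and $e^{-V}$ is a probability density with mean zero. Let $P_\theta$ be the law of $\theta+Z$, where $Z\sim e^{-V}$. The potential $V$ is known. Each of $K\ge2$ arms has independent rewards $X_a(n)\sim P_{\theta_a^*}$ with unknown $\theta_a^*\in[0,1]$, and the best arm is unique.

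We write $\Delta_a$ for the gaps, $N_a(T)$ for the number of pulls through round $T$, and $\mathcal R(T)=\sum_a\Delta_aN_a(T)$. With $D(\epsilon)=\mathrm{KL}(P_0\|P_\epsilon)$, the *regret ratio* of a policy $\pi$ is
$$
r(\pi,V)=\sup_{K,\,\theta^*}\ \limsup_{T\to\infty}\frac{\mathbb E[\mathcal R(T)]}{\log T\sum_{a:\Delta_a>0}\Delta_a/D(\Delta_a)}.
$$
The denominator is the Lai–Robbins lower bound.

**Thompson Sampling with Stochastic Approximation.** Wang et al. (2025) consider positive densities $p(x|\theta)$, with $x\in\mathbb R$ and $\theta\in\mathbb R^d$, under three assumptions:

- **(A1)** $\log p$ is $m$-strongly concave in $\theta$.
- **(A2)** $\log p$ is $C^2$ and $\nu$-strongly concave in $x$.
- **(A3)** $\nabla_\theta\log p$ is $L$-Lipschitz in each of $x$ and $\theta$.

Our families satisfy these with $m=\nu=1$ and $L=\kappa$. Given a proposal step size $h$ and weights $\gamma_n$, TS-SA updates
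$$
\theta_a(n)=\theta_a(n-1)+h\gamma_n\nabla_\theta\log p\big(X_a(n)\,|\,\theta_a(n-1)\big)+\gamma_n\sqrt{2h}\,\xi_{a,n},
$$
where $\xi_{a,n}$ is standard Gaussian. It selects arms after adding $\mathcal N(0,1/(\tau n))$ noise to each estimate. On $\mathcal V_\kappa$, their theorem requires $\tau=\mathcal O(\kappa^{-2})$ and gives a leading term of order $\sum_a\kappa^2\log T/\Delta_a$.

## 4 Thompson Sampling with One Monotone Chain

### 4.1 The Policy Class

We first show that the state of TS-SA is always a single number. The proof is in Appendix D.

**Proposition 4.1 (Dimension of the model).** *If (A1) and (A3) hold, and (A2) holds at one parameter, then $d=1$.*

The step sizes of TS-SA satisfy $h\gamma_nL\le1$, so its update is nondecreasing in that number. We keep this property and allow the update to be otherwise arbitrary.

**Definition 4.2 (Monotone chain policy).** Each arm has a real state
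$$
\theta_a(n)=F_n\big(\theta_a(n-1),X_a(n),\xi_{a,n}\big).
$$
The policy pulls each arm once. In each later round $t$, it pulls the arm with the largest score $G(\theta_a(n_a),n_a,t,U_{a,t})$, where $n_a$ is the current pull count. Ties follow a fixed order.

The initial states, the $\xi_{a,n}$ and the $U_{a,t}$ form three i.i.d. families, independent of each other and of the rewards. The maps are measurable and may depend on $V$ and $K$, but not on the horizon. The state at step $n$ may range over any Borel subset of $\mathbb R$.

We require $F_n$ to be nondecreasing in the state, and $G$ to be nondecreasing in the state and in $t$. We also require *calibration*. For an arm with any mean $\theta^*\in[0,1]$ and every $\eta>0$:

- **(C1)** Almost surely, for all large $t$, $G(\theta(n),n,t,U_t)\le\theta^*+\eta$ whenever $t/2\le n<t$.
- **(C2)** With positive probability, $G(\theta(n),n,n+1,U_{n+1})>\theta^*-\eta$ for all $n\ge1$.

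Calibration says that the score of a frequently pulled arm tracks its mean. By the Borel–Cantelli lemmas, it holds if $\theta(n)\to\theta^*$ almost surely and the score adds the noise used by TS-SA or by Algorithm 1 below.

**Definition 4.3 (Gradient policy).** A gradient policy is a monotone chain policy with
$$
F_n(y,x,\xi)=y+h_nV'(x-y)+s_n\xi,\qquad \xi\sim\mathcal N(0,1).
$$
Here $h_n\in[0,1/\kappa]$ and $s_n\ge0$ are any deterministic sequences such that $h_n\to0$, $\sum_nh_n=\infty$, and $\theta(n)\to\theta^*$ almost surely. The score $G$ is any function allowed by Definition 4.2.

### 4.2 Algorithm Design

**Design Intuition.** The gradient is the right statistic for excluding nearby means. More distant means call for likelihood ratios, and one ratio for each doubling of $D$ is enough. Let $J=\lceil2\log_2\kappa\rceil+1$. For $1\le j<J$, define $a_j>0$ by $D(a_j)=2^{j-1}/\kappa$, and set
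$$
\psi_0=V',\qquad \psi_j(x)=V(x)-V(x-a_j)+D(a_j).
$$
Each $\psi_j$ is strictly increasing and Lipschitz, with $\mathbb E\psi_j(Z)=0$. Our chain gives these statistics equal shares of the rewards.

> **Algorithm 1: Thompson Sampling with Rotating Tests (TS-RT)**
>
> Divide each arm's rewards into epochs $k=1,2,\ldots$. Epoch $k$ has $Jk^2$ blocks of $2^k$ rewards, assigned cyclically to $\psi_0,\ldots,\psi_{J-1}$. In epoch $k$, the state $\theta=\ell+\tanh(S)/(2k)$ encodes a level $\ell\in k^{-1}\mathbb Z_{\ge0}$ and a sum $S\in\mathbb R$. Initially $\ell=S=0$.
>
> 1. After pulling each arm once, pull the arm maximizing $\theta_a(n_a)+D^{-1}(18JU_{a,t}/n_a)$, where $U_{a,t}\sim\mathrm{Exp}(1)$.
> 2. On a reward $X$ in a block assigned to $\psi_j$, set $S\leftarrow S+\psi_j(X-\ell)$.
> 3. If the block ends, set $\ell\leftarrow\ell+\mathbb I(S>0)/k$ and $S\leftarrow0$.
> 4. If the epoch ends, set $\ell\leftarrow\max\{0,\lfloor(k+1)\min(\ell,1)\rfloor-1\}/(k+1)$.

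**Algorithm Interpretation.** The level falls slightly once per epoch and rises whenever a test objects to it. It can therefore stay low only if all $J$ tests pass almost all of their blocks. States are ordered lexicographically by $(\ell,S)$. Steps 2–4 preserve this order, because a block moves the level by at most one grid point.

## 5 Theoretical Analysis

### 5.1 Error Exponents of a Monotone Chain

Low regret requires the chain to distinguish mean $0$ from each larger mean. We write $\mathbb P_\theta$ for the law of one chain fed with rewards from $P_\theta$.

**Lemma 5.1 (From regret to testing).** *Let a monotone chain policy have regret ratio at most $r\in(0,\infty)$, and fix $\epsilon\in(0,1]$. For every large $n$, there are downward closed sets $H_1,\ldots,H_n\subseteq\mathbb R$ such that the event $\mathcal E=\{\theta(s)\in H_s\text{ for some }s\le n\}$ satisfies*
$$
\mathbb P_0(\mathcal E)\ge\frac12,\qquad \mathbb P_\epsilon(\mathcal E)\le\exp\Big(-\frac{nD(\epsilon/3)}{12r}\Big).
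$$

Our hard potential $V_\kappa$, defined in Appendix A, has curvature $\kappa$ to the left of its mode and $1$ to the right. Its density thus has a steep left edge. Most of the evidence against a shift by $\epsilon$ comes from the rare rewards within $\epsilon$ of that edge. The chain must certify the frequency of such rewards for many values of $\epsilon$ at once. The next lemma limits its ability to do so.

**Lemma 5.2 (Sharing among scales).** *For every large $M$, there is an integer $R$ with $M\le R\le\exp(\mathcal O(\log^2M))$ and the following property. Let the letters $\sigma_t\in\{0,\ldots,M\}$ be i.i.d. with $\mathbb P(\sigma_t\ge j)=p_j:=R^{-j}$. Let $Y_t=f_t(Y_{t-1},\sigma_t)$, where $Y_0$ and the nondecreasing maps $f_t(\cdot,\sigma)$ are deterministic.*

*For $I=(s,e]$, let $c_j(I)$ be the least number of letters $\ge j$ in a word that takes $Y_s$ at time $s$ to a state at most $Y_e$ at time $e$. Then, for a constant $C_M$ depending only on $M$,*
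$$
\sum_{j=1}^M\frac1{p_j}\,\mathbb E\Big[\max_{s\le n}c_j\big((0,s]\big)\Big]\le6n+C_M .
$$

**Remark.** Any one term can equal $n$, since the chain can count the letters $\ge j$. The trivial bound on the sum is therefore $Mn$. The lemma shows that, up to a factor of $6$, no monotone chain does better than dividing its time among the $M$ scales.

### 5.2 Regret Bounds

Below, $c>0$ is an absolute constant. Both lower bounds hold already for two arms. The proofs are in Appendix C.

**Theorem 5.3 (Gradient chains).**

1. *For every large $\kappa$, every gradient policy satisfies $r(\pi,V_\kappa)\ge c\kappa$.*
2. *For every $V\in\mathcal V_\kappa$, TS-SA with $\theta_a(0)=0$, $h=2$, $\gamma_n=1/(n+24\kappa^2)$ and $\tau=1/64$ is a gradient policy with*
$$
\limsup_{T\to\infty}\frac{\mathbb E[\mathcal R(T)]}{\log T}\le\sum_{a:\Delta_a>0}\frac{128}{\Delta_a}.
$$
*In particular, its regret ratio is at most $64\kappa$.*

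**Theorem 5.4 (All monotone chains).**

1. *For every large $\kappa$, every monotone chain policy satisfies*
$$
r(\pi,V_\kappa)\ge c\,\frac{\log\kappa}{(\log\log\kappa)^2}.
$$
2. *For every $V\in\mathcal V_\kappa$, TS-RT is a monotone chain policy with regret ratio at most $18J\le36(1+\log_2\kappa)$.*

**Remark.** The loss in Theorem 5.4 comes from the single ordered state. Suppose instead that each arm keeps all $J$ sums, uses $k^2$ blocks per epoch, and raises its level if any sum is positive. With the perturbation $D^{-1}(18U_{a,t}/n_a)$, the proof of part 2 gives ratio at most $18$. Some restriction such as order preservation is necessary for a lower bound, since one unrestricted real number can encode all these sums.

## 6 Conclusion and Outlook

The factor $\kappa^3$ in the guarantee for TS-SA has three parts. Retuning reduces it to $\kappa$, which is optimal for likelihood gradients. Changing the update reduces it to $\log\kappa$. A factor $(\log\kappa)^{1-o(1)}$ remains for every monotone chain policy.

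We have not closed the gap of $(\log\log\kappa)^2$ in Theorem 5.4. The lower bound does not cover updates that see the horizon, the global clock, or other arms. All bounds are asymptotic in $T$, and TS-RT is designed to prove the upper bound rather than to perform well at short horizons.

## Appendix A: Notations

**Divergence.** For real $\epsilon$, let
$$
\Gamma_\epsilon(x)=V(x-\epsilon)-V(x)+\epsilon V'(x)=\int_0^\epsilon(\epsilon-v)V''(x-v)\,dv\in\Big[\frac{\epsilon^2}2,\frac{\kappa\epsilon^2}2\Big].
$$
The identity $\mathbb EV'(Z)=0$ and a change of variables give
$$
D(\epsilon)=\mathbb E\Gamma_\epsilon(Z),\qquad \mathbb Ee^{-\epsilon V'(Z+\epsilon)}=\mathbb Ee^{-\Gamma_\epsilon(Z)}\le e^{-\epsilon^2/2}.\tag{1}
$$
The function $D$ is convex and strictly increasing on $[0,\infty)$, and $D^{-1}$ denotes its inverse there.

**The Hard Family.** Let $W(0)=W'(0)=0$. Let $W''$ equal $\kappa$ on $(-\infty,-1/\kappa]$, equal $1$ on $[0,\infty)$, and be linear in between. Let $p\propto e^{-W}$ be the corresponding density, and let $e^{-V_\kappa}$ be its translate with mean zero.

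A known translation of all rewards can be absorbed into $F_n$. In the lower bounds we therefore take $Z\sim p$, and the gradient update uses $W'$.

The normalizer of $p$ lies in $[\sqrt{\pi/2},\sqrt{2\pi}]$. Hence $p\le1$ everywhere and $p\ge1/5$ on $[0,1]$. For $x\le0$, we have $W(x)\ge\frac\kappa2(|x|-1/\kappa)_+^2$. With $x_-=\max(-x,0)$, it follows that
$$
\mathbb P(Z\le0)\le3\kappa^{-1/2},\qquad \mathbb EZ_-\le3/\kappa.\tag{2}
$$
If $4/\kappa\le\epsilon\le1$ and $x\in[0,\epsilon/4]$, then $W''(x-v)=\kappa$ for $v\ge\epsilon/2$, so $\Gamma_\epsilon(x)\ge\kappa\epsilon^2/8$. Therefore
$$
D(\epsilon)\ge\kappa\epsilon^3/160,\qquad 4/\kappa\le\epsilon\le1.\tag{3}
$$

## Appendix B: Proof of Sharing among Scales

In this appendix, $g,h,i,j,H$ denote scales and $d$ denotes a difference of scales. Set
$$
\delta=M^{-10},\quad \Lambda=\lceil\log_2M\rceil+1,\quad R=\delta^{-2}2^{240\Lambda^2},\quad k_h=\delta/p_h,\quad q_d=R^{-d/4}.
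$$
An *$h$-block* is an interval $(uk_h,(u+1)k_h]$ with integer $u\ge0$. Let $n_g(I)$ count the letters $\ge g$ in $I$, and put
$$
\Phi_h(I)=\sum_{g=1}^h\frac{c_g(I)}{p_g},\qquad \Psi_h(I)=\sum_{g=1}^h\frac{n_g(I)}{p_g}.
$$
Copying the actual word shows that $\Phi_h\le\Psi_h$. By monotonicity, words can be concatenated, so $c_g$ and $\Phi_h$ are subadditive over adjacent intervals. For an $(h+1)$-block $B'$, binomial second moments give
$$
\mathbb E\Psi_h(B')^2\le(2Mk_{h+1})^2.\tag{4}
$$

**Proof Structure.** We prove the following statement by induction on $H\le M$.

> **$\mathsf P(H)$:** For every chain, every starting state, and every interval $I$ of length at most $k_H$, we have $\mathbb E\Phi_H(I)\le(5+H/M)k_H$.

Lemma 5.2 follows from $\mathsf P(M)$ by splitting $(0,s]$ into $M$-blocks and copying the last partial block.

Each step will pay directly for at most three scales. At the remaining scales, one large letter opens a shortcut. Either the shortcut is long enough to pay for that letter, or Lemma B.1 provides a saving at the lower scales.

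**Lemma B.1 (Saving at lower scales).** *Assume $\mathsf P(h)$, and let $5+h/M\le A\le6$ and $0<q<\delta$. Start from a state $w$ at time $t$. Suppose that no word in letters $<h$ ends strictly below $z$ at time $e$, but a random word does so with probability at least $1-q$. Then some path from $w$ ends strictly below $z$ and satisfies*
$$
\Phi_{h-1}\big((t,e]\big)\le(A+40\delta)(e-t)+\frac{1-\log(\delta/q)}{p_h}.
$$

*Proof.* Split $(t,e]$ into $m=\lceil(e-t)/k_h\rceil$ intervals $I_u$ of length at most $k_h$. Along the random path from $w$, let $x_u=p_h\Phi_{h-1}(I_u)$ and $y_u=c_h(I_u)$. By $\mathsf P(h)$, the conditional mean of $x_u+y_u$ is at most $A\delta$. Since $e^{-x_u}\mathbb I(y_u=0)\ge1-x_u-y_u$, the process
$$
S_v=(1-A\delta)^{-v}\prod_{u\le v}e^{-x_u}\mathbb I(y_u=0)
$$
is a submartingale with $S_0=1$.

Say that the path *fails* if it ends at or above $z$. Let $\rho\ge1$ be the first $v$ at which the conditional probability of failure exceeds $\delta$. Doob's inequality gives $\mathbb P(\rho\le m)\le q/\delta$.

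If $S_m>0$, then $c_h((t,e])=0$, so the path fails and $\rho\le m$. Thus $1\le\mathbb E[S_\rho\mathbb I(\rho\le m)]$, and some history has $S_\rho\ge\delta/q$. Writing $A'=A/(1-6\delta)\le A+40\delta$, this history satisfies
$$
\sum_{u<\rho}x_u\le\rho A'\delta-\log(\delta/q).
$$

Keep its first $\rho-1$ intervals. From there, the path avoids failure with probability at least $1-\delta$. By $\mathsf P(h)$, some such continuation has $\sum_{u\ge\rho}x_u\le(m-\rho+1)A'\delta$. Add the two bounds and use $(m+1)\delta\le p_h(e-t)+2\delta$. ∎

*Proof of $\mathsf P(H)$.* Assume $\mathsf P(h)$ for $h<H$, and set $A=5+(H-1)/M$. By shifting time and appending identity maps, we may take $I=(0,k_H]$. All scales below are at most $H$.

**Step 1: Floors and active steps.** In a $j$-block starting at time $s$, the *floor* $\underline Y^j_t$ is the lowest state reachable from $Y_s$ at time $t$ using letters $<j$. A path at or above the floor stays at or above it while it reads letters $<j$.

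Call a step $t$ *$j$-active* if both of the following hold:

- Its $j$-block has no letter $\ge j$ before $t$.
- Given the past and $\sigma_t=j$, with probability at least $\delta$ the block has no further letter $\ge j$ and ends strictly below its floor.

A $j$-active step must satisfy $f_t(Y_{t-1},j)<\underline Y_t^j$.

Scale $i$ is *awake* at $t$ if the current $i$-block has an $i$-active step at or before $t$, and no letter $\ge i$ before $t$. Let $j(t)$ be the highest scale at which $t$ is active. Let $i(t)$ be the highest awake scale below $j(t)$. Each is $0$ if no such scale exists. Both are determined by the letters before $t$.

Let $t'$ be the first $i$-active step of an $i$-block, if there is one. For $t\ge t'$ in the block, let $\widetilde Y^i_t$ be the lowest state reachable from $f_{t'}(Y_{t'-1},i)$ using letters $<i$. If $i=i(t)\ge1$, then $\widetilde Y^i_t$ is reachable from the start of the $j(t)$-block using letters $<j(t)$. This gives the shortcut
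$$
f_t\big(Y_{t-1},j(t)\big)<\underline Y_t^{j(t)}\le\widetilde Y_t^{i}.\tag{5}
$$

For an $h$-block $B$, set $\mathrm{rem}(B)=n_h(B)$ in the following cases, and $\mathrm{rem}(B)=0$ otherwise:

- $n_h(B)\ge2$.
- The only letter $\ge h$ exceeds $h$.
- The only letter $\ge h$ equals $h$, its step is not $h$-active, and $B$ ends strictly below its floor.

These cases contribute at most $\delta^2$, $\delta/R$ and $\delta^2$ to the mean. A block that ends at or above its floor has $c_h(B)=0$. Consequently,
$$
\begin{gathered}
\mathbb E\,\mathrm{rem}(B)\le3\delta^2,\qquad n_h(B)\le1+\mathrm{rem}(B),\\
c_h(B)\le\#\{t\in B:\ t\text{ is }h\text{-active},\ \sigma_t=h\}+\mathrm{rem}(B).
\end{gathered}\tag{6}
$$

**Step 2: Regular blocks.** Let $i=h+d$ with $d\ge2$. Call an $(h+1)$-block $B'$ *$i$-bad* if it contains a step $t$ with the following property: $\widetilde Y^i_t$ is defined, and a fresh random path from it has probability greater than $q_d$ of being at or above $\underline Y^i_u$ at some $u\ge t$ in $B'$.

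Fix an $i$-block and the past before its first active step $t'$. This determines its bad blocks. Choose one such step in each of them. The corresponding events depend on disjoint sets of letters, so they are independent.

Now take $\sigma_{t'}=i$. A continuation with no letter $\ge i$ stays at or above $\widetilde Y^i$. If any of the chosen events occurs, that continuation ends at or above the floor. If there are $b$ bad blocks, the activity of $t'$ therefore gives $\delta\le(1-q_d)^b$.

An $i$-block contains $R^{d-1}$ blocks of scale $h+1$. Hence the fraction that are $i$-bad is at most
$$
R^{1-3d/4}\log(1/\delta)\le\delta/M.
$$
Call $B'$ *regular* if it has no letter $>h$ and is not $i$-bad for any $i\ge h+2$. The expected fraction of irregular blocks is at most $2\delta$.

**Step 3: Budgets.** Let $\phi(d)=1/(\Lambda(d+1))$ for $d\ge0$, and $\phi(d)=0$ for $d<0$. For $h\ge1$, put
$$
v_h(t)=\mathbb I\big(j(t)=h\text{ or }i(t)\in\{h,h+1\}\big),\qquad w_h(t)=\phi(j(t)-h)+\phi(i(t)-h).
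$$
Then $\sum_h(v_h(t)+w_h(t))\le5$. Define $\beta_h(t)=A$ if $j(t)\le h$, and $\beta_h(t)=\sum_{g=1}^h(v_g(t)+w_g(t))$ otherwise. In all cases,
$$
\beta_h\ge\beta_{h-1}+v_h+w_h.\tag{7}
$$

For an $(h+1)$-block $B'$, define the excess
$$
\mathrm{ex}_h(B')=\Big(\Phi_h(B')-\sum_{t\in B'}\beta_h(t)\Big)_+.
$$
Let $\mathrm{Ex}_h$ be the total excess over $(0,k_H]$. Clearly $\mathrm{Ex}_0=0$. We will show that
$$
\mathbb E\,\mathrm{Ex}_h\le\mathbb E\,\mathrm{Ex}_{h-1}+M^{-3}k_H,\qquad1\le h<H.\tag{8}
$$
By (7), $\beta_{H-1}(t)+\mathbb I(j(t)=H)\le A$. Thus (6) and (8) will give
$$
\mathbb E\Phi_H\big((0,k_H]\big)\le(A+M^{-2}+3\delta)k_H\le(5+H/M)k_H,
$$
which is $\mathsf P(H)$.

**Step 4: Windows.** Fix a regular $(h+1)$-block $B'$. The *depth* of an $h$-block $B\subset B'$ is $\max_{t\in B}i(t)-h$. Scan these blocks from left to right. At the first uncovered block of depth $d\ge2$, open a window, and choose a step $t$ in that block with $i:=i(t)=h+d$.

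Close the window at the first multiple $e\ge t$ of $k_h$ at which one of the following holds:

- **(a)** No word in letters $<h$ takes $\widetilde Y^i_t$ strictly below $\underline Y^i_e$.
- **(b)** The block $B'$ ends.
- **(c)** The next $h$-block has depth at least $2d$.

Then continue the scan. Call a window *complete* if (a) holds. A window closed only by (c) is followed immediately by one of at least twice the depth. Hence
$$
\#\text{windows}\le\Lambda\,(1+\#\text{complete windows}).\tag{9}
$$

Since $B'$ has no letter $>h$, scale $i$ stays awake from $t$ to the end of $B'$, and $Y_u\ge\underline Y^i_u$ there. We claim that every window $\mathcal W$ satisfies
$$
c_h(\mathcal W)\le3+\sum_{B\subset\mathcal W}\mathrm{rem}(B).\tag{10}
$$
If the window is a single block, copy it. Otherwise, copy the letters before $t$ and use the letter $j(t)$ at $t$. By (5) and the failure of (a) at $e-k_h$, letters $<h$ then lead below $Y_{e-k_h}$. Copying the last block and applying (6) proves (10).

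In an uncovered block, every $h$-active step $u$ has $v_h(u)=1$. Indeed, if $j(u)>h$, then $h\le i(u)\le h+1$. Together, (6) and (10) give
$$
c_h(B')\le3\,\#\text{windows}+\sum_{u\in B'}v_h(u)\mathbb I(\sigma_u\ge h)+\sum_{B\subset B'}\mathrm{rem}(B).\tag{11}
$$

**Step 5: Paying for a complete window.** We show that every complete window satisfies
$$
\Phi_{h-1}(\mathcal W)+\frac{3\Lambda}{p_h}\le\sum_{u\in\mathcal W}\big(\beta_{h-1}(u)+w_h(u)+40\delta\big)+\sum_{B\subset\mathcal W}\big(\mathrm{ex}_{h-1}(B)+p_h\Psi_{h-1}(B)^2\big).\tag{12}
$$
Let $N$ count the steps $u\in(t,e]$ with $j(u)\ge h$. For such a step, either $j(u)\le i$, or else $i\le i(u)<h+2d$. In both cases $w_h(u)\ge1/(2d\Lambda)$.

If $N\ge6d\Lambda^2/p_h$, these weights sum to at least $3\Lambda/p_h$. Subadditivity and the definition of the excess then give (12).

Otherwise, since $A\le6$,
$$
\sum_{u\in\mathcal W}\beta_{h-1}(u)\ge A(e-t)-36d\Lambda^2/p_h.
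$$
By (a) and regularity, Lemma B.1 applies with $w=\widetilde Y^i_t$, $z=\underline Y^i_e$ and $q=q_d$. For each $g<h$, copy the letters before $t$, use the shortcut (5), and then use an optimal word for the path given by that lemma. The resulting state is below $Y_e$. With $B$ the first block of the window, we obtain
$$
\Phi_{h-1}(\mathcal W)\le\Psi_{h-1}(B)+\sum_{g<h}\frac1{p_g}+(A+40\delta)(e-t)+\frac{1-\log(\delta/q_d)}{p_h}.
$$
Here $\Psi_{h-1}(B)\le1/p_h+p_h\Psi_{h-1}(B)^2$ and $\sum_{g<h}1/p_g\le1/p_h$. Since $d\ge2$, our choice of $R$ gives
$$
\log(\delta/q_d)\ge41d\Lambda^2\ge3+3\Lambda+36d\Lambda^2.
$$
This proves (12).

**Step 6: Summing the errors.** For $h$-blocks outside complete windows, use the definition of $\mathrm{ex}_{h-1}$. Combining (7), (9), (11) and (12), every regular $B'$ satisfies
$$
\begin{aligned}
\mathrm{ex}_h(B')\le{}&\sum_{B\subset B'}\Big(\mathrm{ex}_{h-1}(B)+\frac{\mathrm{rem}(B)}{p_h}+p_h\Psi_{h-1}(B)^2\Big)+40\delta k_{h+1}+\frac{3\Lambda}{p_h}\\
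&+\Big|\sum_{u\in B'}v_h(u)\Big(\frac{\mathbb I(\sigma_u\ge h)}{p_h}-1\Big)\Big|.
\end{aligned}
$$
Every term on the right is nonnegative, so we may sum it over all blocks and take unconditional expectations. The last sum consists of martingale differences and has second moment at most $k_{h+1}/p_h$.

For irregular blocks, use $\mathrm{ex}_h\le\Psi_h$. By (4) and Cauchy–Schwarz, their expected total is at most $3M\sqrt\delta\,k_H$. Therefore
$$
\frac{\mathbb E\,\mathrm{Ex}_h-\mathbb E\,\mathrm{Ex}_{h-1}}{k_H}\le(43+4M^2)\delta+\frac{3\Lambda}{\delta R}+\frac1{\sqrt{\delta R}}+3M\sqrt\delta\le M^{-3}
$$
for large $M$. This proves (8), and hence Lemma 5.2. ∎

## Appendix C: Regret Analysis

### C.1 Proof of Lemma 5.1

Set
$$
T=\big\lceil e^{nD(\epsilon/3)/(4r)}\big\rceil,\qquad g(y,s,t)=\mathbb P\big(G(y,s,t,U)>\epsilon/2\big).
$$
The function $g$ is nondecreasing in $y$ and $t$. Let $H_s$ be the downward closure of $\{y:g(y,s,T)\le T^{-1/2}\}$.

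First take two arms with means $(\epsilon/3,0)$. By Markov's inequality, $N_2(2T)\le n$ with probability at least $3/4-o(1)$. Choose $n+1$ disjoint intervals of length $\lfloor T/(n+1)\rfloor$ in $(T,2T]$. On the event $N_2(2T)\le n$, arm 2 has a constant count $s\le n$ and is not pulled during one of them.

By (C1), outside an event of probability $o(1)$, the score of arm 1 is at most $\epsilon/2$ throughout that interval. The same must then hold for arm 2. A union bound over $s$ and the intervals shows that this happens with $\theta_2(s)\notin H_s$ with probability at most
$$
n(n+1)\big(1-T^{-1/2}\big)^{\lfloor T/(n+1)\rfloor}=o(1).
$$
Thus $\mathbb P_0(\mathcal E)\ge1/2$ for large $n$.

Next take means $(2\epsilon/3,\epsilon)$, and let $T'=\lfloor\sqrt T/2\rfloor$. Condition on a chain for arm 2 in $\mathcal E$, and let $s$ be its first hitting time. With probability at least $1/2$,
$$
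G(\theta_2(s),s,t,U_{2,t})\le\epsilon/2\quad\text{for all }t\le T'.
$$

Now condition on both chains and on all $U_{2,t}$. Consider the first round after initialization that starts with arm 2 at count $s$, if there is one. Suppose arm 1 is pulled from that round onward. By monotonicity in $t$, its scores all exceed $\epsilon/2$ with conditional probability at least $\prod_{k\ge1}g(\theta_1(k),k,k+1)$. By (C2), this product has a mean $c_0>0$ that does not depend on $n$.

When both events occur, $N_2(T')\le n$. Therefore
$$
\frac{c_0}2\,\mathbb P_\epsilon(\mathcal E)\,(T'-n)\le\mathbb EN_1(T')=\mathcal O(\log T).
$$
Hence $\mathbb P_\epsilon(\mathcal E)\le T^{-1/3}$ for large $n$. ∎

### C.2 Proof of the Lower Bounds

In both proofs, suppose the regret ratio on the hard family is at most $r<\infty$.

*Proof of Theorem 5.3, part 1.* Split the updates into groups of $\lfloor\kappa\rfloor$ consecutive steps. In each group, call one step with the largest step size $h^*$ *special*. Choose $y_0$ with $\mathbb P(\theta(0)\le y_0)\ge1/2$. Let $y_s$ be the noiseless trajectory from $y_0$ that receives reward $-11$ at special steps and reward $3$ otherwise.

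For $y\ge-3$, we have $W'(3-y)\le6$ and $W'(-11-y)\le-7\kappa$. A group during which the trajectory stays at or above $-3$ therefore lowers it by at least $\kappa h^*$. This is at least the sum of the step sizes in the group.

By monotonicity, we also have $y_s\le\max(y_{s-1},-3)+6h_s$. Since $6\kappa h^*\le1$ in all late groups, a late group that visits a state below $-3$ ends at or below $-2$. As $\sum_sh_s=\infty$, all sufficiently late groups start at or below $-2$. Thus $y_s\le-1$ for all $s\ge n_0$, for some $n_0$.

Under $\mathbb P_1$, the events $X\le3$, $X\le-11$ and $\xi\le0$ have probabilities at least $1/2$, $e^{-86\kappa}$ and $1/2$. The update is nondecreasing in all three of its arguments. There are at most $2s/\kappa+1$ special steps among the first $s$. Hence
$$
\mathbb P_1(\theta(s)\le-1)\ge\tfrac12e^{-86\kappa}e^{-174s},\qquad s\ge n_0.\tag{13}
$$

Enlarge $n_0$ so that $\mathbb P_0(\inf_{s\ge n_0}\theta(s)<-1)\le1/4$, and apply Lemma 5.1 with $\epsilon=1$. We have $\mathbb P_1(\mathcal E)\to0$, and the two laws of the first $n_0$ steps are equivalent. So the $\mathbb P_0$-probability of a hit before step $n_0$ tends to zero.

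For large $n$, some $H_s$ with $n_0\le s\le n$ must therefore contain $(-\infty,-1]$. Comparing (13) with Lemma 5.1 gives $D(1/3)/(12r)\le174$. By (3), $r\ge c\kappa$. ∎

*Proof of Theorem 5.4, part 1.* Take the largest $M$ for which the integer $R$ of Lemma 5.2 satisfies $R^M\le\kappa^{1/8}$. Then $M=\Omega(\log\kappa/(\log\log\kappa)^2)$.

Define $\epsilon_j$ by $\mathbb P(Z\le\epsilon_j)=p_j$. By (2) and the density bounds, $p_j/2\le\epsilon_j\le5p_j$. Give a reward $x$ the letter $\#\{1\le j\le M:x\le\epsilon_j\}$. Under $P_0$, these letters have the law in Lemma 5.2, and each has probability at least $p_M$.

For each step $t$ and letter $\sigma$, draw an independent reward $X_t^\sigma$ from $P_0$ conditioned on that letter. Let $\omega$ consist of these rewards, the initial state, and the update noises. Drawing independent letters $\sigma_t$ and feeding $X_t^{\sigma_t}$ to the chain produces the law $\mathbb P_0$. Given $\omega$, Lemma 5.2 applies to the maps $f_t(y,\sigma)=F_t(y,X_t^\sigma,\xi_t)$. So for each large $n$, some $j$ satisfies
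$$
\mathbb E\max_{s\le n}c_j\big((0,s]\big)\le7np_j/M.
$$

Let $\mathcal E$ be the event of Lemma 5.1 for $\epsilon_j$. Summing over the words $u$ of length $n$ that produce $\mathcal E$, define
$$
Q(\omega)=\sum_u\prod_{t=1}^n\mathbb P(\sigma_t=u_t)\frac{p(X_t^{u_t}-\epsilon_j)}{p(X_t^{u_t})}.
$$
A change of measure gives $\mathbb EQ=\mathbb P_{\epsilon_j}(\mathcal E)$. By (2) and Markov's inequality, each of the following fails with probability at most $1/8$:
$$
\max_{s\le n}c_j\big((0,s]\big)\le\frac{56np_j}M,\qquad \kappa\sum_{t\le n}(X_t^M)_-\le\frac{24n}{p_M},\qquad Q\le8\,\mathbb P_{\epsilon_j}(\mathcal E).
$$

Fix an outcome in $\mathcal E$ for which all three hold. Take an optimal word up to the hitting time and pad it with zeros. Since the sets $H_s$ are downward closed, this word produces $\mathcal E$. It has at most $56np_j/M$ letters $\ge j$.

The difference $W(x-\epsilon_j)-W(x)$ is nonpositive for $x>\epsilon_j$, and is at most $\kappa\epsilon_j^2+\kappa x_-$ otherwise. Negative rewards occur only with the letter $M$. Keeping only this word in $Q$ gives
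$$
\frac{nD(\epsilon_j/3)}{12r}-\log8\le-\log Q\le\frac{56n\kappa\epsilon_j^2p_j}M+\frac{25n}{p_M}\le\frac{1425\,n\kappa p_j^3}M.
$$
The last step uses $M/p_M^4\le\kappa$. By (3), $D(\epsilon_j/3)\ge\kappa(p_j/6)^3/160$. Taking $n$ large yields $r=\Omega(M)$. ∎

### C.3 Proof of the Upper Bounds

We verify the conditions of Lemma D.1 for one arm, writing $e_n=\theta^*-\theta(n)$. In both cases the tail bounds also give $\theta(n)\to\theta^*$ almost surely, and hence calibration.

*Proof of Theorem 5.3, part 2.* Let $b=24\kappa^2$ and $N=n+b$. Condition on $e_{n-1}=u$, and let $g=V'(Z+u)+\xi$. The update is $e_n=u-2g/N$, so
$$
\frac{Ne_n^2}{32}=\frac{Nu^2}{32}-\frac{ug}8+\frac{g^2}{8N}.
$$
By (1) and Jensen's inequality, $\mathbb Ee^{-ug/4}\le e^{-3u^2/32}$. If $x_0$ minimizes $V$, then $|V'(x)|\le\kappa|x-x_0|$. Therefore
$$
\frac{g^2}{4N}\le\frac{u^2}{32}+\frac bN\cdot\frac{(Z-x_0)^2+\xi^2}{32}.
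$$
Since $V''\ge1$, Jensen's inequality gives $\mathbb Ee^{g^2/(4N)}\le e^{u^2/32+C/N}$, with $C$ independent of $n$ and $u$. By Cauchy–Schwarz,
$$
\mathbb E\big[e^{Ne_n^2/32}\,\big|\,e_{n-1}\big]\le e^{(N-1)e_{n-1}^2/32+C/N}.
$$
Thus $\mathbb Ee^{ne_n^2/32}$ grows at most polynomially in $n$. In particular, $\mathbb P(|e_n|>\eta)$ is summable for every $\eta>0$.

Let $\overline\Phi$ be the standard Gaussian tail. Here $\overline F_n(x)=\overline\Phi(x\sqrt n/8)$. If $e_n\le\eta/2$, then
$$
1/\overline F_n(e_n-\eta)-1\le2\overline\Phi(\eta\sqrt n/16).
$$
Otherwise, the standard bound $1/\overline\Phi(z)\le C'e^{z_+^2}$ gives
$$
1/\overline F_n(e_n-\eta)\le C'e^{ne_n^2/64}\le C'e^{ne_n^2/32}e^{-n\eta^2/256}.
$$
Both contributions have summable expectations. Lemma D.1 applies with $I(x)=x^2/128$. The bound on the ratio follows from $D(\Delta)\le\kappa\Delta^2/2$. ∎

*Proof of Theorem 5.4, part 2.* We first claim that for each $\epsilon\in(0,1]$, some $j<J$ satisfies
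$$
\mathbb P\Big(\sum_{i=1}^b\psi_j(Z_i+\epsilon)\le0\Big)\le e^{-bD(\epsilon)/2}\quad\text{for all }b\ge1.\tag{14}
$$
If $D(\epsilon)\le1/\kappa$, then $0\le\Gamma_\epsilon\le1$, and (1) gives $\mathbb Ee^{-\epsilon\psi_0(Z+\epsilon)}\le1-D(\epsilon)/2$. Otherwise, choose $j\ge1$ with $D(\epsilon)/2\le D(a_j)\le D(\epsilon)$. Then
$$
\mathbb Ee^{-\psi_j(Z+\epsilon)}\le\mathbb Ee^{-\psi_j(Z+a_j)}=e^{-D(a_j)}.
$$
Markov's inequality proves (14) in both cases.

*Lower tail.* Fix $\eta>0$. Let step $n$ lie in epoch $k+1$, so that $n\le J(k+1)^22^{k+2}$, and assume $3/k\le\eta/2$. Suppose $e_n\ge\epsilon+\eta/2$, where $\epsilon\ge\eta/2$.

The level never falls within an epoch. Step 4 lowers $\min(\ell,1)$ by at most $2/k$. Hence the level stayed in $[0,\theta^*-\epsilon]$ throughout epoch $k$. In particular, $\epsilon\le1$, and at most $k$ blocks raised the level.

For the index $j$ in (14), at least $k^2-k$ of its $k^2$ blocks must then have $\sum_i\psi_j(Z_i+\epsilon)\le0$. For large $n$, uniformly in $\epsilon\ge\eta/2$, we get
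$$
\mathbb P(e_n\ge\epsilon+\eta/2)\le2^{k^2}e^{-(k^2-k)2^kD(\epsilon)/2}\le e^{-nD(\epsilon)/(9J)}.
$$

Here $\overline F_n(x)=e^{-nD(x_+)/(18J)}$. Put $L_n=-\log\overline F_n(e_n-\eta)$. Convexity gives $D(x+\eta/2)\ge D(x)+D(\eta/2)$ for $x\ge0$. Therefore, for $y\ge0$,
$$
\mathbb P(L_n>y)\le e^{-2y}e^{-nD(\eta/2)/(9J)}.
$$
Integration gives $\mathbb E[e^{L_n}-1]\le e^{-nD(\eta/2)/(9J)}$, which is summable. The finitely many earlier terms are finite because $e_n\le3/2$.

*Upper tail.* Let $x=\theta^*+\eta/2$. Call a block *exceptional* if its statistic at level $x$, namely $\sum_i\psi_j(X_i-x)$, is positive. Since $\mathbb E\psi_j(Z-\eta/2)<0$, Chernoff's bound shows that a block in epoch $i$ is exceptional with probability at most $e^{-c'2^i}$, for some $c'>0$. A block that is not exceptional cannot raise a level that is at least $x$.

Suppose epochs $k_0=\lceil k/4\rceil$ through $k$ have no exceptional block. Let $\ell_i\le1$ be the starting level of epoch $i$. The levels in epoch $i$ are at most $\max(\ell_i,x+1/k_0)$, and
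$$
\ell_{i+1}\le\max\big(\ell_i-1/(i+1),\ x+1/k_0\big).
$$
For large $k$, we have $\sum_{k_0<i\le k}1/i\ge1$, so $\theta(n)\le\theta^*+\eta$ throughout epoch $k$. The contrary has probability at most $Jk^3e^{-c'2^{k/4}}$. This remains summable after multiplication by the epoch length.

Lemma D.1 now applies with $I=D/(18J)$. ∎

## Appendix D: Auxiliary Lemmas

The first lemma is the standard decomposition of Agrawal and Goyal (2017), in the form needed here.

**Lemma D.1 (Regret decomposition).** *Let the score at count $n$ be $\theta(n)$ plus fresh noise with tail function $\overline F_n>0$. Suppose $\overline F_n(x)\le e^{-nI(x)}$ for $x>0$, where $I$ is positive and continuous. Suppose also that, for every mean $\theta^*$ and every $\eta>0$,*
$$
\sum_n\mathbb E\Big[\frac1{\overline F_n(\theta^*-\eta-\theta(n))}-1\Big]<\infty,\qquad\sum_n\mathbb P(\theta(n)>\theta^*+\eta)<\infty.
$$
*Then $\limsup_T\mathbb EN_a(T)/\log T\le1/I(\Delta_a)$ for every suboptimal arm $a$.*

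*Proof.* Let arm 1 be optimal. Put $y=\theta_1^*-\eta$ and $g_{a,n}=\overline F_n(y-\theta_a(n))$. Consider the event that $a$ leads among the suboptimal arms with a score at most $y$. On this event, arm 1 is pulled if its score exceeds $y$, and arm $a$ can be pulled only otherwise.

So, when arm 1 has count $n$, the conditional probability of pulling $a$ with score at most $y$ is at most $1/g_{1,n}-1$ times that of pulling arm 1. Each arm is pulled at most once at each count. Splitting the remaining pulls of $a$ according to whether $g_{a,n}>1/T$ gives
$$
\mathbb EN_a(T)\le2+\sum_n\mathbb E[1/g_{1,n}-1]+\sum_n\mathbb P(g_{a,n}>1/T).
$$
For $\eta<\Delta_a/2$, the right side is at most $\log T/I(\Delta_a-2\eta)+\mathcal O(1)$. Let $\eta\to0$. ∎

*Proof of Proposition 4.1.* Write $s(x,\theta)=\nabla_\theta\log p(x|\theta)$, and let $\hat\theta(x)$ maximize $\log p(x|\cdot)$. By (A1), $\|s(x,\theta)\|\ge m\|\theta-\hat\theta(x)\|$. Together with (A3), this shows that $\hat\theta:\mathbb R\to\mathbb R^d$ is $(L/m)$-Lipschitz. Assumption (A3) also gives
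$$
\log p(x|\theta+u)\ge\log p(x|\theta)+\langle u,s(x,\theta)\rangle-\tfrac L2\|u\|^2.\tag{15}
$$

Exponentiating and integrating in $x$ yields $\mathbb E_\theta e^{\langle u,s\rangle}\le e^{L\|u\|^2/2}$. Thus $\mathbb E_\theta s=0$ and $\mathbb E_\theta\|s\|^2\le dL$. It follows that
$$
\mathbb E_\theta\|\hat\theta(X)-\theta\|^2\le dL/m^2.
$$

Let (A2) hold at $\theta^*$, so that $\mathbb E_{\theta^*}e^{\nu X^2/4}<\infty$. Taking expectations in (15) shows that the divergence from $p(\cdot|\theta)$ to $p(\cdot|\theta^*)$ is at most $L\|\theta-\theta^*\|^2/2$. The Donsker–Varadhan inequality then gives $\mathbb E_\theta X^2=\mathcal O(1+\|\theta\|^2)$.

By Markov's inequality, there is a constant $C$ such that every $\theta$ lies within distance $C$ of $\hat\theta(x)$ for some $|x|\le C(1+\|\theta\|)$. A ball of radius $\rho\ge1$ about the origin therefore lies within distance $C$ of a curve of length $\mathcal O(\rho)$. Its volume is then $\mathcal O(\rho)$, which forces $d=1$. ∎

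## References

- Agrawal, S. and Goyal, N. (2017). Near-optimal regret bounds for Thompson sampling. *Journal of the ACM* 64.
- Cover, T. M. (1969). Hypothesis testing with finite statistics. *Annals of Mathematical Statistics* 40.
- Fabian, V. (1978). On asymptotically efficient recursive estimation. *Annals of Statistics* 6.
- Gore, A. and Kalyanakrishnan, S. (2026). Local indices are not enough: Synchrony and global information in bandit algorithms. arXiv:2611.33056.
- Kester, A. D. M. and Kallenberg, W. C. M. (1986). Large deviations of estimators. *Annals of Statistics* 14.
- Korda, N., Kaufmann, E. and Munos, R. (2013). Thompson sampling for 1-dimensional exponential family bandits. *NeurIPS*.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics* 6.
- Liau, D., Price, E., Song, Z. and Yang, G. (2018). Stochastic multi-armed bandits in constant space. *AISTATS*.
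- Mazumdar, E., Pacchiano, A., Ma, Y.-A., Bartlett, P. L. and Jordan, M. I. (2020). On Thompson sampling with Langevin algorithms. arXiv:2002.10002.
- Meka, R. and Zuckerman, D. (2013). Pseudorandom generators for polynomial threshold functions. *SIAM Journal on Computing* 42.
- Wang, W., Zheng, H., Lin, G., Deng, W. and Xu, P. (2025). Rethinking Langevin Thompson sampling from a stochastic approximation perspective. arXiv:2510.05023.
- Wu, Z., Wang, Z. and Deng, M. (2026). The cost of working memory in streaming mean estimation. arXiv:2610.39540.
- Xu, P., Zheng, H., Mazumdar, E., Azizzadenesheli, K. and Anandkumar, A. (2022). Langevin Monte Carlo for contextual bandits. arXiv:2206.11254.
- Zheng, H., Deng, W., Moya, C. and Lin, G. (2024). Accelerating approximate Thompson sampling with underdamped Langevin Monte Carlo. *AISTATS*.
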